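\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\sinr}{\mathsf{SINR}}
\newcommand{\Ji}{\mathcal{J}_i}

\begin{document}

\title{A Short Proof That Full Load Minimizes Energy in Load-Coupled Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the minimization of sum transmission energy in a load-coupled cellular network with fixed user association, positive rate demands and positive noise power. Ho, Yuan, Lei and Sun showed that, when full load is implementable, the optimum is to run every cell at full load and to serve exactly the demanded rates. We prove this theorem by one chain of inequalities, written for the cell whose energy is smallest relative to its full-load value. The only tool is Bernoulli's inequality; no perturbation, iteration or fixed-point theory is used. The same chain shows that the optimum exists, is unique, and minimizes the energy of each cell separately. Two further short arguments show that full load is implementable whenever the problem is feasible, and that the power adjustment algorithm, with exact updates, converges at an explicit linear rate for every implementable load.
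\end{abstract}

\begin{IEEEkeywords}
Cellular networks, energy minimization, load coupling, full load, Bernoulli's inequality.
\end{IEEEkeywords}

\section{Introduction}

A base station can deliver its traffic with high power on few resource units, or with low power on many. The choice affects its own energy bill and also the interference seen by its neighbours, who must adjust in turn. The load coupling model \cite{MaKo10,SiominaYuan} describes this feedback by a system of non-linear equations in the powers and the loads, the load of a cell being the fraction of its resource units in use.

For this model, Ho, Yuan, Lei and Sun \cite{HYLS} proved that the sum energy is minimized at full load and minimum rates, provided that full load is implementable. The result has since been extended to networks with power limits \cite{YouLeiYuan}, with user-specific powers \cite{Yang}, and with non-orthogonal multiple access \cite{LeiNOMA}.

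The proof in \cite{HYLS} starts from an optimal solution, whose existence is presupposed, and perturbs it twice. The first perturbation uses the derivative of a cell's energy to exclude loads below one. The second excludes surplus rates, by a monotonicity theorem that is proved in \cite{HoYuanSun} through an iterative algorithm. That the full-load equation singles out the optimal power is shown separately, using the standard interference functions of Yates \cite{Yates95}.

The closest work to ours, and the simplest earlier treatment that we know, is by Cavalcante, Pollakis and Sta\'nczak \cite{CPS}. They express the power as a fixed point of a closed-form mapping, prove the mapping concave, and extend it continuously to the boundary of the orthant. It is then a standard interference mapping. From Yates's existence and monotone convergence theorems they deduce that, at fixed rates, raising the load lowers the energy of every cell \cite[Prop.~3]{CPS}.

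Both routes pass through an auxiliary mapping and its fixed-point iteration, although the statement concerns just two operating points: the full-load one and a competitor. This raises the question of whether the two can be compared directly.

We show that they can, and that it is enough to look at one cell. This proves \cite[Theorem~1]{HYLS} in a few lines, treating load, rate, existence and uniqueness together (Section~\ref{sec:main}, Theorem~\ref{thm:main}). The converse \cite[Corollary~1]{HYLS} follows by compactness (Section~\ref{sec:converse}, Proposition~\ref{prop:converse}). We also give a direct proof of the algorithmic result \cite[Theorem~2]{HYLS}, with an explicit error bound for exact updates (Section~\ref{sec:powermain}, Theorem~\ref{thm:power}). None of our proofs invokes a result from the works cited.

The two ingredients of the main proof are known. The logarithmic inequality in Lemma~\ref{lem:bernoulli} is equivalent to \cite[Lemma~2]{CPS}, and it also underlies the derivative computed in \cite[Lemma~2]{HYLS}. Passing to the coordinate with the extreme ratio is the device by which Yates proves that a fixed point is unique \cite[Theorem~1]{Yates95}. Cell-by-cell optimality is not new either; see \cite[Prop.~3]{CPS} and, for user-specific powers, \cite[Corollary~4]{Yang}. Our contribution is to apply the extreme-ratio device directly to the \emph{energies} of two operating points with different loads and rates, which makes the intermediate theory unnecessary.

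Sections~\ref{sec:model} and~\ref{sec:prob} recall the model and the problem. Section~\ref{sec:full} proves that full load is optimal, Section~\ref{sec:power} treats the computation of the power, and Section~\ref{sec:con} closes the paper.

{\it Notations}: Bold letters are column vectors, and inequalities between vectors hold in every entry. The vectors $\bm0$ and $\bm1$ have all entries equal to zero and one, respectively. Logarithms are natural.

\section{System Model}\label{sec:model}

\subsection{Preliminaries}

The model is that of \cite{HYLS}. There are $n$ cells, and cell $i$ serves a fixed, finite, non-empty set $\Ji$ of users. It transmits with power $p_i>0$ per resource unit and has load $x_i>0$, so its energy is $x_ip_i$. User $j\in\Ji$ receives rate $r_{ij}$ and demands at least $d_{ij}>0$; the demand vector $\bm d$ is called $\bm d_{\min}$ in \cite{HYLS}. The gain from base station $k$ to user $j$ is $g_{kj}\ge0$, with $g_{ij}>0$ for $j\in\Ji$. The noise power is $\sigma^2>0$. These assumptions are in force throughout.

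\subsection{Load Coupling}

User $j\in\Ji$ has the signal-to-interference-and-noise ratio (SINR)
\begin{equation}\label{eq:sinr}
\sinr_{ij}(\bm x,\bm p)=\frac{p_ig_{ij}}{\sum_{k\ne i}x_kp_kg_{kj}+\sigma^2}.
\end{equation}
With rates normalized by the total bandwidth, the fraction of resource units that cell $i$ needs is
\begin{equation}\label{eq:f}
f_i(\bm x;\bm r,\bm p)=\sum_{j\in\Ji}\frac{r_{ij}}{\log\left(1+\sinr_{ij}(\bm x,\bm p)\right)}.
\end{equation}
Load, rate and power are consistent when they obey the \emph{non-linear load coupling equation} (NLCE)
\begin{equation}\label{eq:nlce}
\bm x=\bm f(\bm x;\bm r,\bm p).
\end{equation}

\section{Energy Minimization Problem}\label{sec:prob}

The problem posed in \cite{HYLS} is
\begin{align*}
P0:\quad \min_{\bm p,\,\bm r,\,\bm x}\quad&\bm x^T\bm p\\
\text{s.t.}\quad&\bm x=\bm f(\bm x;\bm r,\bm p),\\
&\bm p>\bm0,\quad\bm r\ge\bm d,\quad\bm0<\bm x\le\bm1.
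\end{align*}
A triple $(\bm p,\bm r,\bm x)$ that meets these constraints is called \emph{feasible}. We do not assume in advance that the minimum is attained.

\section{Optimality of Full Load}\label{sec:full}

\subsection{Implementability of Load}

A load $\bm x$ is \emph{implementable} for a rate $\bm r$ if the NLCE holds for some power $\bm p>\bm0$. In particular, full load is implementable for the demand $\bm d$ if some $\bm p^\star>\bm0$ solves
\begin{equation}\label{eq:full}
\bm1=\bm f(\bm1;\bm d,\bm p^\star).
\end{equation}
This is the only hypothesis of the main theorem. The spectral radius condition on the rates discussed in \cite{HYLS} will not be needed.

\subsection{Main Result: A One-Cell Comparison}\label{sec:main}

We use Bernoulli's inequality in logarithmic form.

\begin{lemma}\label{lem:bernoulli}
If $s>0$ and $0<x\le1$, then $x\log(1+s)\le\log(1+xs)$, with equality only for $x=1$.
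\end{lemma}
\begin{IEEEproof}
The logarithm is strictly concave, and $1+xs=x(1+s)+(1-x)\cdot1$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\bm p^\star>\bm0$ solve \eqref{eq:full}. Then every feasible $(\bm p,\bm r,\bm x)$ satisfies
\begin{equation}\label{eq:cellwise}
x_ip_i\ge p_i^\star\quad\text{for all }i,
\end{equation}
and equality in cell $i$ forces $x_i=1$ and $r_{ij}=d_{ij}$ for all $j\in\Ji$. Consequently, $(\bm p^\star,\bm d,\bm1)$ is the unique optimal solution of Problem~$P0$.
\end{theorem}
\begin{IEEEproof}
Put $t=\min_k x_kp_k/p_k^\star$. If $t>1$, then \eqref{eq:cellwise} is strict in every cell. So suppose $t\le1$, and let $i$ be any cell attaining the minimum. For $j\in\Ji$ write $s_j=\sinr_{ij}(\bm x,\bm p)$ and $s_j^\star=\sinr_{ij}(\bm1,\bm p^\star)$. Since $x_ip_i=tp_i^\star$ and $x_kp_k\ge tp_k^\star$ for all $k$,
\begin{equation}\label{eq:compare}
x_is_j\le\frac{p_i^\star g_{ij}}{\sum_{k\ne i}p_k^\star g_{kj}+\sigma^2/t}\le s_j^\star,
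\end{equation}
and the second inequality is strict if $t<1$. Divide row $i$ of the NLCE by $x_i$, and use in turn $\bm r\ge\bm d$, Lemma~\ref{lem:bernoulli}, \eqref{eq:compare} and \eqref{eq:full}:
\begin{equation}\label{eq:chain}
\begin{aligned}
1&=\sum_{j\in\Ji}\frac{r_{ij}}{x_i\log(1+s_j)}
\overset{(a)}{\ge}\sum_{j\in\Ji}\frac{d_{ij}}{x_i\log(1+s_j)}\\
&\overset{(b)}{\ge}\sum_{j\in\Ji}\frac{d_{ij}}{\log(1+x_is_j)}
\overset{(c)}{\ge}\sum_{j\in\Ji}\frac{d_{ij}}{\log(1+s_j^\star)}=1.
\end{aligned}
\end{equation}
All three inequalities hold term by term, and all must be equalities. Thus $(a)$ gives $r_{ij}=d_{ij}$, $(b)$ gives $x_i=1$, and $(c)$ gives $t=1$. This proves \eqref{eq:cellwise}. It also proves the equality case, because a cell with $x_ip_i=p_i^\star$ attains the minimum.

Summing \eqref{eq:cellwise} gives $\bm x^T\bm p\ge\bm1^T\bm p^\star$, with equality only at $(\bm p^\star,\bm d,\bm1)$. This triple is feasible by \eqref{eq:full}.
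\end{IEEEproof}

Theorem~\ref{thm:main} applies to every positive solution of \eqref{eq:full}, so there is at most one such solution.

The proof has a simple reading. Suppose that some cell spent less energy than at full load, and take the cell with the largest relative saving. Its received signal energy has shrunk by the factor $t$. Its interference has shrunk by no more than that, and its noise has not shrunk at all. By Lemma~\ref{lem:bernoulli}, packing the energy into fewer resource units cannot make up the loss. That cell therefore fails to meet its demand.

\begin{remark}
By \eqref{eq:cellwise}, the same triple minimizes every non-decreasing function of $(x_1p_1,\dots,x_np_n)$. It is the only minimizer if the function is strictly increasing in each argument. This recovers \cite[Remark~2]{HYLS}.
\end{remark}

\begin{remark}
Every feasible triple has $p_i\ge x_ip_i\ge p_i^\star$. Hence an added power limit $\bm p\le\bm p^{\max}$ leaves the optimum unchanged if $\bm p^\star\le\bm p^{\max}$, and makes the problem infeasible otherwise. This was first shown in \cite{YouLeiYuan}.
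\end{remark}

\begin{remark}
Positive noise is necessary. If $\sigma^2=0$, halving all powers preserves feasibility and halves the energy, so no optimum exists.
\end{remark}

\subsection{Converse: Feasibility Implies Full Load}\label{sec:converse}

The hypothesis of Theorem~\ref{thm:main} fails only when there is nothing to optimize.

\begin{proposition}\label{prop:converse}
If Problem~$P0$ has a feasible triple, then \eqref{eq:full} has a solution $\bm p^\star>\bm0$.
\end{proposition}
\begin{IEEEproof}
Write $\bm F(\bm q)=\bm f(\bm1;\bm d,\bm q)$, which is continuous for $\bm q>\bm0$. Take a feasible $(\bm p,\bm r,\bm x)$ and put $e_i=x_ip_i$, so that $\sinr_{ij}(\bm1,\bm e)=x_i\,\sinr_{ij}(\bm x,\bm p)$. Steps $(a)$ and $(b)$ of \eqref{eq:chain} are valid in every cell and do not involve $\bm p^\star$. They show that $\bm e$ lies in
\[
\mathcal Q=\{\bm q:\ \bm0<\bm q\le\bm e,\ \bm F(\bm q)\le\bm1\}.
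\]
For $\bm q\in\mathcal Q$, each summand of $F_i(\bm q)$ is at most one, so
\[
d_{ij}\le\log\left(1+\sinr_{ij}(\bm1,\bm q)\right)\le q_ig_{ij}/\sigma^2 .
\]
Thus every coordinate is bounded away from zero on $\mathcal Q$, and $\mathcal Q$ is compact. Let $\bm p^\star$ minimize $\bm1^T\bm q$ over $\mathcal Q$. If $F_i(\bm p^\star)<1$ for some $i$, a small decrease of $p_i^\star$ keeps $F_i$ below one and does not increase any other $F_k$. This contradicts minimality, so $\bm F(\bm p^\star)=\bm1$.
\end{IEEEproof}

In particular, Theorem~\ref{thm:main} applies as soon as full load, or any load $\bm0<\bm x\le\bm1$, is implementable for some rate $\bm r\ge\bm d$.

\section{Optimal Power Solution}\label{sec:power}

It remains to compute $\bm p^\star$. As in \cite{HYLS}, we fix an arbitrary load $\bm x>\bm0$ and rate $\bm r>\bm0$; the optimum of Problem~$P0$ corresponds to $\bm x=\bm1$ and $\bm r=\bm d$. Section~\ref{sec:full} does not depend on this section.

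\subsection{Power Coupling and Power Adjustment}

For $\bm p\ge\bm0$ and $j\in\Ji$, let
\[
w_{ij}(\bm p)=\sum_{k\ne i}x_kp_kg_{kj}+\sigma^2 .
\]
Define $h_i(\bm p)$ as the number $u>0$ for which
\begin{equation}\label{eq:h}
\sum_{j\in\Ji}\frac{r_{ij}}{\log\left(1+ug_{ij}/w_{ij}(\bm p)\right)}=x_i .
\end{equation}
The left side decreases continuously and strictly from $\infty$ to $0$ as $u$ grows, so $u$ exists and is unique. By construction, a power $\bm p>\bm0$ satisfies the NLCE if and only if it satisfies the power coupling equation $\bm p=\bm h(\bm p)$ of \cite{HYLS}.

The \emph{iterative algorithm for power} (IAP) of \cite{HYLS} has two versions. The synchronous one sets $\bm p^\ell=\bm h(\bm p^{\ell-1})$. The asynchronous one obtains $\bm p^\ell$ from $\bm p^{\ell-1}$ by the in-place updates $p_i\leftarrow h_i(\bm p)$ for $i=1,\dots,n$. In both, we take $h_i$ to be evaluated exactly.

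Following \cite{Yates95}, $\bm h$ is a \emph{standard interference function} if it is positive, non-decreasing, and satisfies $\bm h(\alpha\bm p)<\alpha\bm h(\bm p)$ for all $\alpha>1$ and $\bm p\ge\bm0$.

\subsection{Main Result: Uniqueness and Linear Convergence}\label{sec:powermain}

Everything follows from one bound on $\bm h$.

\begin{lemma}\label{lem:ratio}
For all $\bm p,\bm q\ge\bm0$ and every cell $i$,
\[
\min_{j\in\Ji}\frac{w_{ij}(\bm p)}{w_{ij}(\bm q)}\le\frac{h_i(\bm p)}{h_i(\bm q)}\le\max_{j\in\Ji}\frac{w_{ij}(\bm p)}{w_{ij}(\bm q)} .
\]
\end{lemma}
\begin{IEEEproof}
If the upper bound failed, then $h_i(\bm p)/w_{ij}(\bm p)>h_i(\bm q)/w_{ij}(\bm q)$ for every $j\in\Ji$. The sums in \eqref{eq:h} for $\bm p$ and $\bm q$ could then not both equal $x_i$. Exchanging $\bm p$ and $\bm q$ gives the lower bound.
\end{IEEEproof}

\begin{theorem}\label{thm:power}
The map $\bm h$ is a standard interference function. Suppose that a power $\hat{\bm p}>\bm0$ satisfies the NLCE for the given $\bm x$ and $\bm r$, and put
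\[
\|\bm v\|=\max_k\frac{|v_k|}{\hat p_k},\qquad
\kappa=\max_{i}\max_{j\in\Ji}\left(1-\frac{\sigma^2}{w_{ij}(\hat{\bm p})}\right)<1 .
\]
Then $\hat{\bm p}$ is the only such power, and from any $\bm p^0\ge\bm0$ both versions of the IAP satisfy
\begin{equation}\label{eq:rate}
\|\bm p^\ell-\hat{\bm p}\|\le\kappa^\ell\,\|\bm p^0-\hat{\bm p}\|,\qquad\ell=1,2,\dots
\end{equation}
\end{theorem}
\begin{IEEEproof}
Positivity holds by definition. Each $w_{ij}$ is non-decreasing and satisfies $w_{ij}(\alpha\bm p)<\alpha w_{ij}(\bm p)$ for $\alpha>1$. Lemma~\ref{lem:ratio} transfers both properties to $h_i$.

For any $\bm p\ge\bm0$,
\begin{align*}
|w_{ij}(\bm p)-w_{ij}(\hat{\bm p})|&\le\|\bm p-\hat{\bm p}\|\left(w_{ij}(\hat{\bm p})-\sigma^2\right)\\
&\le\kappa\,\|\bm p-\hat{\bm p}\|\,w_{ij}(\hat{\bm p}).
\end{align*}
As $h_i(\hat{\bm p})=\hat p_i$, Lemma~\ref{lem:ratio} with $\bm q=\hat{\bm p}$ yields
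\begin{equation}\label{eq:step}
|h_i(\bm p)-\hat p_i|/\hat p_i\le\kappa\,\|\bm p-\hat{\bm p}\| .
\end{equation}
This gives \eqref{eq:rate} for the synchronous IAP, and it shows that any fixed point of $\bm h$ equals $\hat{\bm p}$. For the asynchronous IAP, \eqref{eq:step} shows that no single update increases $\|\bm p-\hat{\bm p}\|$. Hence each entry updated in iteration $\ell$ ends with relative error at most $\kappa\|\bm p^{\ell-1}-\hat{\bm p}\|$. Every entry is updated, so \eqref{eq:rate} follows.
\end{IEEEproof}

\begin{remark}
The constant $\kappa$ is the largest share of interference in any user's interference plus noise at the solution. Linear rates in weighted maximum norms were developed for contractive interference functions in \cite{Feyz}, and geometric convergence for positive concave mappings with a fixed point was proved in \cite{PioCav}. The bound \eqref{eq:rate} is a result of the same kind, obtained here directly for the implicit map $\bm h$.
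\end{remark}

\section{Conclusion}\label{sec:con}

In the load coupling model with positive noise and positive demands, the optimality of full load rests on Bernoulli's inequality applied in a single, suitably chosen cell. The three inequalities in \eqref{eq:chain} account for the three parts of the answer: the rates equal the demands, the load is full, and no cell can spend less energy than it does at full load. Fixed-point iterations remain the way to compute the optimal power, but they are not needed to prove it optimal.

\end{document}
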